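# Exact Finite Convergence of Disjunctive Cutting Planes for Generic Bilinear Programs: The Role of Extra Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Disjunctive cutting planes are known to solve a bounded bilinear program in $x\in\mathbb R^n$, $y\in\mathbb R^m$ to any positive tolerance. We study whether they can close the optimality gap exactly. For almost every feasible program, finitely many linear cuts and objective cutoffs make the linear programming bound equal to the optimal value, once at most $n+m+1$ variables are added to the lifting $W=xy^\top$. An algorithm finds these cuts when given an exact local solver. Linearly many extra variables are also necessary. For $n=m$ and almost every program whose optimum lies strictly inside the variable bounds, at least $(n-\sqrt{2n}-4)/8$ extra quadratic variables are needed, even with arbitrarily fine disjunctions on pairs of linear forms. With no extra variables and no local solver, the algorithm solves almost every feasible program to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ cuts, where the constant depends on the instance. On an open set of instances this order is optimal for the standard disjunctions, and the algorithm of Rahimian and Mehrotra needs $\Omega(\epsilon^{-1/2})$ cuts.

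**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Finite convergence, Lower bounds

## 1 Introduction

We consider the bilinear program
$$
\nu^*=\min_{\xi=(x,y)}\ \{h_0(\xi)\mid h_i(\xi)\le 0,\ i\in[p],\ \ \underline\xi\le\xi\le\overline\xi\},\tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $\underline\xi<\overline\xi$, and $h_i(\xi)=f_i^\top x+g_i^\top y+x^\top A_iy+b_i$, with $b_0=0$.

The usual relaxation of (1) replaces $xy^\top$ by a matrix variable $W$ (McCormick, 1976). Saxena et al. (2010) introduce disjunctive cuts for the symmetric lifting, which has a variable for every entry of $\xi\xi^\top$. Fampa and Lee (2018) transfer these cuts to the smaller $(x,y,W)$-space. Following Owen and Mehrotra (2001), Rahimian and Mehrotra (2024) separate all near-optimal vertices in that space and prove finite termination for every tolerance $\epsilon>0$. Their algorithm returns an approximately feasible point, and no rate is given. Successive convex relaxation methods also reach any positive tolerance, with known iteration bounds (Kojima and Tunçel, 2000; Kojima and Takeda, 2001).

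Exact termination is known for special classes. Examples are disjoint bilinear programs (Sherali and Shetty, 1980) and, by branching, separable concave and nonconvex quadratic programs over polytopes (Shectman and Sahinidis, 1998; Burer and Vandenbussche, 2008). With nonconvex constraints, Nie (2014) proves that the Lasserre hierarchy converges finitely for generic data, under the archimedean condition. That hierarchy uses semidefinite programs of growing size. Ahmadi et al. (2026) keep the size of the semidefinite constraints fixed and obtain converging bounds by using more and more subregions. The behavior of spatial branch-and-bound near a minimizer is studied by Schichl et al. (2014) and Kannan and Barton (2017).

We ask whether finitely many disjunctive cuts, with no branching, can solve (1) exactly. For generic data the answer depends on the lifting. Call (1) *nondegenerate* if it has a unique optimal solution and the standard second-order conditions hold there (Definition 2). Almost every feasible program is nondegenerate. We prove the following.

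1. For a nondegenerate program, finitely many linear cuts and objective cutoffs close the gap, using at most $n+m+1$ extra variables. Given an exact local solver, an algorithm finds them (Theorem 2).
2. With $r$ extra quadratic variables the gap never closes if every nontrivial combination of the objective and active constraint matrices has rank above $8r+4$ on the variables that are not at their bounds (Theorem 3). Hence, for $n=m$ and almost every program with no variable at a bound, the number of extra variables needed is $\Theta(n)$ (Corollary 1).
3. Without extra variables or a local solver, the algorithm finds a feasible $\epsilon$-optimal solution of a nondegenerate program with $O(\log(1/\epsilon))$ cuts (Theorem 1).
4. On an open set of programs, $\Omega(\log(1/\epsilon))$ disjunctions of the type used by Rahimian and Mehrotra (2024) are necessary. Without objective cutoffs, as in their algorithm, $\Omega(\epsilon^{-1/2})$ are necessary (Theorem 4).

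The constants in the cut counts depend on the instance. We know of no earlier generic exactness theorem for a pure cutting plane method with nonconvex continuous constraints, and of no earlier lower bound on the lifting that such a method needs.

Section 2 defines the cuts and the nondegeneracy condition. Section 3 constructs two families of separating inequalities, and Section 4 combines them into an algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation and Definitions:** Let $N=n+m$ and $[d]=\{1,\dots,d\}$. We write the variable bounds as $h_i\le0$, $p<i\le p+2N$, with $A_i=0$, and call the set they define the *box*. For a polynomial $h$ of degree at most two, $Q_h$ is half its Hessian, and $Q_i=Q_{h_i}$. A polynomial is *bi-affine* if it is affine in $x$ and affine in $y$. We use $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\bullet$ for the Frobenius inner product. The letter $C$ denotes positive constants that depend only on the instance and may change from line to line. "Almost every" refers to Lebesgue measure on the coefficients of $h_0,\dots,h_p$, with the box fixed. Arithmetic is exact.

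## 2 Liftings and Disjunctive Cuts

### 2.1 The Bilinear Lifting

For $z=(x,y,W)$, let $M=W-xy^\top$. The linearization of $h_i$ is the affine function $\hat h_i(z)=h_i(\xi)+A_i\bullet M$. Let $\mathcal K$ be the polytope defined by $\hat h_i\le0$, $i\in[p+2N]$, and the McCormick inequalities. The feasible solutions of (1) correspond to the points of $\mathcal K$ with $M=0$.

Consider a relaxation $S\subseteq\mathcal K$ and vectors $u\in\mathbb R^n$, $v\in\mathbb R^m$. Put
$$\ell_1=\tfrac12(u^\top x+v^\top y),\qquad \ell_2=\tfrac12(u^\top x-v^\top y).$$
For $k=1,2$, choose breakpoints $\beta_{k,1}\le\beta_{k,2}\le\beta_{k,3}$ such that $\beta_{k,1}\le\ell_k\le\beta_{k,3}$ on $S$. The $(2\times2)$-way disjunction of Fampa and Lee (2018) and Rahimian and Mehrotra (2024) states that, for some $j_1,j_2\in\{1,2\}$,
$$
\begin{gathered}
\beta_{k,j_k}\le\ell_k\le\beta_{k,j_k+1},\qquad k=1,2,\\
-(\ell_2-\beta_{2,j_2})(\beta_{2,j_2+1}-\ell_2)\ \le\ u^\top Mv\ \le\ (\ell_1-\beta_{1,j_1})(\beta_{1,j_1+1}-\ell_1).
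\end{gathered}\tag{2}
$$
The second line is their pair of secant inequalities, rewritten using $u^\top Wv=u^\top Mv+\ell_1^2-\ell_2^2$. A *disjunctive cut* is a linear inequality valid for all points of $S$ that satisfy the disjunction. A *cutoff* is an inequality $\hat h_0\le U$ with $U\ge\nu^*$.

### 2.2 Extra Variables and Derivations

A *lifting with $r$ extra variables* is a linear space $\mathcal L$ of polynomials of degree at most two that contains the bi-affine polynomials as a subspace of codimension $r$. A *lifted point* is a linear functional $z$ on $\mathcal L$ with $z(1)=1$, and we write $\hat h(z)=z(h)$. The case $r=0$ is the $(x,y,W)$-space.

For $\xi\in\mathbb R^N$ and a symmetric matrix $\Sigma$, let $\langle\xi,\Sigma\rangle$ be the lifted point $h\mapsto h(\xi)+Q_h\bullet\Sigma$. For two linear forms, identified with vectors in $\mathbb R^N$, define
$$
\mathcal G(\ell_1,\ell_2)=\{\langle\xi,\Sigma\rangle\mid \Sigma\succeq0,\ \Sigma\ell_1=\Sigma\ell_2=0\}.
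$$
These are the moments of the distributions on which $\ell_1$ and $\ell_2$ are constant. Thus $\mathcal G(\ell_1,\ell_2)$ represents an infinitely fine disjunction on the two forms.

**Definition 1.** *A **derivation** starts from the set $S$ of lifted points that satisfy the inequalities of $\mathcal K$ and performs finitely many steps. Each step adds to $S$ one of the following:*

*(a) a cutoff;*

*(b) any family of inequalities $\hat h\ge0$, where $h\in\mathcal L$ is nonnegative on the box;*

*(c) any family of linear inequalities valid for $S\cap\mathcal G(\ell_1,\ell_2)$, for one pair $\ell_1,\ell_2$.*

*The derivation is **exact** if $\hat h_0\ge\nu^*$ on the final set.*

For the forms in (2), every point of $\mathcal G(\ell_1,\ell_2)$ has $u^\top Mv=0$. Disjunctive cuts are therefore of type (c). So are the cuts of Saxena et al. (2010), the extended McCormick cuts of Fampa and Lee (2018), and McCormick inequalities for tightened bounds. Type (b) includes the semidefinite relaxation. Our algorithm uses only a few simple cuts from this class, while Theorem 3 applies to all of it.

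### 2.3 Nondegenerate Programs

**Definition 2.** *Problem (1) is **nondegenerate** if it has a unique optimal solution $\xi^*$ and, with $I\subseteq[p+2N]$ the active set at $\xi^*$,*

*(i) the gradients $a_i=\nabla h_i(\xi^*)$, $i\in I$, are linearly independent;*

*(ii) the Lagrange multipliers satisfy $\mu_i^*>0$ for $i\in I$;*

*(iii) $H=Q_0+\sum_{i\in I}\mu_i^*Q_i$ is positive definite on $T=\{d\mid a_i^\top d=0,\ i\in I\}$.*

We set $\mu_i^*=0$ for $i\notin I$ and write $z^*$ for the lift of $\xi^*$. By Finsler's lemma (see Debreu, 1952), conditions (ii) and (iii) give $\rho,\kappa>0$ with
$$
H+\rho\sum_{i\in I}\mu_i^*a_ia_i^\top\succeq2\kappa\,\mathrm{Id}.\tag{3}
$$
The next lemma is a version of a result of Spingarn and Rockafellar (1979) in which the box is not perturbed.

**Lemma 1.** *Fix all data except $b$ and $(f_0,g_0)$. For almost every choice of these vectors, (1) is infeasible or nondegenerate.*

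*Proof.* For each $J\subseteq[p]$, apply Sard's theorem to the map $(h_i-b_i)_{i\in J}$ on the affine hull of each face of the box. It follows that, for almost every $b$, the active gradients are independent at every feasible point. Fix such a $b$.

For an index set $I$, let $\mathcal M_I$ be the manifold of points at which the $h_i$, $i\in I$, vanish and have independent gradients. On the $N$-dimensional manifold $\mathcal M_I\times\mathbb R^I$, define
$$\Psi(\xi,\mu)=-2Q_0\xi-\sum_{i\in I}\mu_i\nabla h_i(\xi).$$
Stationarity means $\Psi(\xi,\mu)=(f_0,g_0)$. The image of each submanifold $\{\mu_i=0\}$ is a null set, which gives (ii) almost everywhere. At a regular point of $\Psi$, the restriction of $H$ to $T$ is nonsingular. Sard's theorem and the second-order necessary condition then give (iii).

Finally, $\nu^*$ is concave in $(f_0,g_0)$, and every optimal solution is a supergradient. The optimal solution is therefore unique at every point of differentiability. □

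### 2.4 Motivating Example

**Example 1.** Let $n=m=p\ge2$, let the box be $[-\frac14,\frac14]^{2n}$, and put
$$
h_i=y_i-x_i-x_iy_i,\qquad h_0=-\sum_{i=1}^nh_i+x^\top By,\qquad B=\mathrm{Id}+e_1e_2^\top-e_2e_1^\top .
$$
At a feasible point let $\sigma_i=-h_i\ge0$. Substituting $y_i=x_i+x_iy_i-\sigma_i$ into $x^\top By$ gives
$$h_0\ge\tfrac12\sum_i\sigma_i+\big(1-\tfrac{\sqrt2}4\big)\|x\|^2.$$
Hence the origin is the unique optimal solution. Here $\mu_i^*=1$ for $i\in[n]$ and $T=\{x=y\}$, so the program is nondegenerate. It has two further properties.

**(P1)** With $\bar A=A_0+\sum_i\mu_i^*A_i$, there are $d,d'\in T$ such that $d_x^\top\bar Ad'_y\ne d_x'^\top\bar Ad_y$.

**(P2)** The point $\xi^*$ lies in the interior of the convex hull of the feasible set. In particular, no variable is at a bound.

For (P1), note that $\bar A=B$ is not symmetric. For (P2), the pairs $(x_i,y_i)=(\frac15,\frac{11}{50})$, $(-\frac15,-\frac9{50})$, $(0,-\frac15)$ satisfy $h_i<0$ and span a triangle with the origin in its interior.

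These properties survive small perturbations of all coefficients. By the implicit function theorem, a perturbed program has a unique Karush–Kuhn–Tucker (KKT) pair near $(\xi^*,\mu^*)$, and this pair varies continuously. By compactness, every optimal solution is near $\xi^*$, so it is this KKT point. The remaining conditions are open. Thus the nondegenerate programs with (P1) and (P2) contain a nonempty open set.

## 3 Separating Inequalities

### 3.1 Cuts at Near-Optimal Vertices

Let $S\subseteq\mathcal K$ be a polytope on which $\|\xi-o\|_\infty\le R$. We use the affine change of variables
$$
z'=(x',y',W')=\Big(\frac{x-o_x}R,\ \frac{y-o_y}R,\ \frac{W-o_xy^\top-xo_y^\top+o_xo_y^\top}{R^2}\Big).
$$
Then $M'=W'-x'y'^\top=M/R^2$, and (2) keeps its form. Take $(u,v)=(e_i,e_j)$ with scaled outer breakpoints $\pm1$. A secant of the square function on a subinterval of $[-1,1]$ is at most one on that subinterval. Hence the inequalities $|W'_{ij}|\le1$ are disjunctive cuts. After they are added, $z'\in[-1,1]^D$ on $S$, where $D=nm+N$.

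Algorithm 1 selects a vertex with a strictly convex potential. It combines the vertex exploration of Owen and Mehrotra (2001) with a farthest-point argument in the spirit of Kojima and Takeda (2001).

> **Algorithm 1** `Refine`$(c)$
>
> **Input:** an affine function $c$, and the current $S$, $o$, $R$ and tolerance $\eta>0$.
>
> 1. If $S=\emptyset$, stop.
> 2. Find a vertex $\tilde z$ of $S$ that maximizes $\psi(z)=\|z'\|^2-(D/\eta)\,c(z)$.
> 3. If $\|M(\tilde z)\|_\infty\le\eta R^2$, return $\tilde z$.
> 4. Add the following inequality to $S$ and go to line 1:
> $$\psi(z)-\|z'-\tilde z'\|^2\le\psi(\tilde z)-(\eta/5)^2.\tag{4}$$

Here $\|z'\|$ is the Euclidean norm on $\mathbb R^D$. The quadratic terms in (4) cancel, so the inequality is linear.

**Lemma 2.** *Suppose that $z'\in[-1,1]^D$ on $S$.*

*(i) Inequality (4) is a disjunctive cut.*

*(ii) Each vertex selected in line 2 satisfies $c(\tilde z)\le\min_Sc+\eta$.*

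*(iii) Algorithm 1 terminates. If initially some $z^\circ\in S$ has $M=0$ and $c(z^\circ)\le\min_Sc+\Delta$, the number of cuts is bounded by a function of $(D,\eta,\Delta)$.*

*Proof.* Let $\alpha=\eta/5$.

(i) Choose $i,j$ with $|M'_{ij}(\tilde z)|>5\alpha$. Use (2) with $(u,v)=(e_i,e_j)$ and scaled breakpoints $-1,\ \ell_k(\tilde\xi'),\ 1$. Suppose that $z\in S$ and $\|z'-\tilde z'\|\le\alpha$. Both products in (2) are then at most $2\alpha$, while $|M'_{ij}(z)-M'_{ij}(\tilde z)|\le3\alpha$. So $z$ violates the disjunction. Every point of $S$ that satisfies the disjunction therefore has $\|z'-\tilde z'\|>\alpha$. It also has $\psi(z)\le\psi(\tilde z)$, which gives (4).

(ii) For $z\in S$, we have $(D/\eta)(c(\tilde z)-c(z))\le\|\tilde z'\|^2-\|z'\|^2\le D$.

(iii) Partition $[-1,1]^D$ into finitely many cells of diameter at most $\alpha/2$. By (4), between two selections in the same cell the value of $\psi$ falls by at least $3\alpha^2/4$. Since $\psi$ is bounded on $S$, the algorithm terminates. The point $z^\circ$ is never cut off, so all selected values lie in $[\psi(z^\circ),\ \psi(z^\circ)+D+D\Delta/\eta]$. This bounds the number of selections in each cell. □

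### 3.2 Cuts at a Local Solution

Let $\bar\xi$ be feasible for (1), let $\bar\mu\ge0$ be a vector of multipliers, and let $J=\{i\mid\bar\mu_i>0\}$. Put
$$
\bar a_i=\nabla h_i(\bar\xi),\qquad s_i=\bar a_i^\top(\xi-\bar\xi),\qquad q_i=(\xi-\bar\xi)^\top Q_i(\xi-\bar\xi).
$$
Each $q_i$ is bi-affine, and $\hat h_i=h_i(\bar\xi)+s_i+\hat q_i$. We introduce $|J|+1$ extra variables: $X_0$ represents $\|\xi-\bar\xi\|^2$, and $X_i$ represents $s_i^2$ for $i\in J$.

Suppose that $\delta>0$ and that $|s_i|\le\delta$ on $S$ for all $i\in J$. We place a breakpoint at $\bar\xi$, as in the incumbent branching rule of Shectman and Sahinidis (1998). The two-term disjunction of Saxena et al. (2010) then reads
$$
(s_i\le0,\ X_i\le-\delta s_i)\ \vee\ (s_i\ge0,\ X_i\le\delta s_i).
$$
The polynomials $\|Q_i\|\|\xi-\bar\xi\|^2\pm q_i$ are nonnegative, which gives $|\hat q_i|\le\|Q_i\|X_0$. Since $\hat h_i\le0$ and $h_i(\bar\xi)\le0$, we have $|s_i|\le-\hat h_i-h_i(\bar\xi)+\|Q_i\|X_0$. Both terms of the disjunction therefore imply the linear cut
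$$
X_i\le\delta\big(-\hat h_i-h_i(\bar\xi)+\|Q_i\|X_0\big),\qquad i\in J.\tag{5}
$$
This cut is valid for $S\cap\mathcal G(\bar a_i,0)$, so it is of type (c).

Next, define an augmented Hessian of the Lagrangian by
$$
G=Q_0+\sum_{i\in J}\bar\mu_i\Big(Q_i+\delta^{-1/2}\bar a_i\bar a_i^\top-\delta^{1/2}\|Q_i\|\,\mathrm{Id}\Big).
$$
If $G\succeq0$, linearizing $(\xi-\bar\xi)^\top G(\xi-\bar\xi)\ge0$ gives the type (b) cut
$$
\hat q_0+\sum_{i\in J}\bar\mu_i\Big(\hat q_i+\delta^{-1/2}X_i-\delta^{1/2}\|Q_i\|X_0\Big)\ge0.\tag{6}
$$

**Lemma 3.** *Suppose that $\delta\le1$. Every $z\in S$ that satisfies (5) and (6) for some values of the extra variables has*
$$
\hat h_0(z)\ge h_0(\bar\xi)-2\sum_{i\in J}\bar\mu_i|h_i(\bar\xi)|-\Big\|\bar a_0+\sum_{i\in J}\bar\mu_i\bar a_i\Big\|\,\|\overline\xi-\underline\xi\|.
$$

*Proof.* Substituting (5) into (6) cancels $X_0$ and yields
$$
\hat q_0+\sum_i\bar\mu_i\hat q_i\ge\delta^{1/2}\sum_i\bar\mu_i\big(\hat h_i+h_i(\bar\xi)\big).
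$$
Now use $\hat q_i=\hat h_i-h_i(\bar\xi)-s_i$ to obtain
$$
\hat h_0\ge h_0(\bar\xi)-(1-\delta^{1/2})\sum_i\bar\mu_i\hat h_i+(1+\delta^{1/2})\sum_i\bar\mu_ih_i(\bar\xi)+s_0+\sum_i\bar\mu_is_i .
$$
The second term on the right is nonnegative. The Cauchy–Schwarz inequality bounds the last two terms together. □

At an exact KKT pair the lemma gives $\hat h_0\ge h_0(\bar\xi)$. It remains to make $\delta$ small enough that $G\succeq0$.

## 4 An Exactly Convergent Cutting Plane Algorithm

Algorithm 2 shrinks the relaxation around $z^*$ by applying `Refine` to each coordinate in the presence of a cutoff. This is a cutting plane form of optimality-based range reduction (Ryoo and Sahinidis, 1996).

### 4.1 Technical Results

**Lemma 4.** *If (1) is nondegenerate, there are $\kappa',C>0$ such that every $z\in\mathcal K$ satisfies*
$$\hat h_0(z)-\nu^*\ge\kappa'\|\xi-\xi^*\|^2-C\|M\|_\infty.$$

*Proof.* Let $d=\xi-\xi^*$ and $\sigma_i=-\hat h_i(z)\ge0$. The KKT conditions give
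$$
\hat h_0(z)-\nu^*=\sum_{i\in I}\mu_i^*\sigma_i+d^\top Hd+O(\|M\|_\infty).
$$
For $i\in I$, we have $|a_i^\top d|\le\sigma_i+C(\|d\|^2+\|M\|_\infty)$, and so
$$(a_i^\top d)^2\le C\|d\|\,(\sigma_i+\|d\|^2+\|M\|_\infty).$$
Together with (3), this proves the claim when $\|d\|$ is at most some $d_0>0$.

On the compact set $\{z\in\mathcal K\mid\|d\|\ge d_0\}$, the function $\hat h_0-\nu^*$ is positive wherever $M=0$. Hence $\hat h_0-\nu^*+C\|M\|_\infty$ has a positive lower bound on this set for large $C$. Decreasing $\kappa'$ completes the proof. □

Feasible points come from a moving-balls step (Auslender et al., 2010). Given $\tilde\xi$, let
$$m_i(\xi)=h_i(\tilde\xi)+\nabla h_i(\tilde\xi)^\top(\xi-\tilde\xi)+\|Q_i\|\|\xi-\tilde\xi\|^2,$$
and consider the convex program
$$
\min\{m_0(\xi)\mid m_i(\xi)\le0,\ i\in[p+2N]\}.\tag{7}
$$

**Lemma 5.** *Every feasible point of (7) is feasible for (1). If (1) is nondegenerate and $\tilde\xi$ is close enough to $\xi^*$, then (7) is feasible, and its optimal solutions satisfy $h_0\le\nu^*+C\|\tilde\xi-\xi^*\|^2$.*

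*Proof.* We have $h_i\le m_i\le h_i+2\|Q_i\|\|\xi-\tilde\xi\|^2$, which proves the first claim. Let $\omega=\|\tilde\xi-\xi^*\|$ and $L=1+16\max_i\|Q_i\|$. Choose $d$ with $a_i^\top d=-1$ for all $i\in I$, and put $\xi=\xi^*+L\omega^2d$. For small $\omega$, we have $\|\xi-\tilde\xi\|\le2\omega$ and $h_i(\xi)\le-L\omega^2/2$ for $i\in I$. Thus $m_i(\xi)\le0$ for $i\in I$. The other constraints hold by continuity, and $m_0(\xi)\le\nu^*+C\omega^2$. □

The optional line 6 below calls a local solver. This solver either fails or returns a feasible point $\bar\xi$ and multipliers $\bar\mu\ge0$ with at most $N$ positive entries.

> **Algorithm 2**
>
> **Input:** $\epsilon\ge0$. Set $S=\mathcal K$, $U=+\infty$ and $\eta=1$. Choose a cube with center $o$ and radius $R=R_0$ that contains the box. Whenever $S$ becomes empty, stop and report infeasibility.
>
> **For** $t=0,1,2,\dots$:
>
> 1. Add the cuts $|W'_{ij}|\le1$.
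> 2. Let $\tilde z=$ `Refine`$(\hat h_0/R^2)$.
> 3. Solve (7) at $\tilde\xi$. If this gives a point with $h_0<U$, make it the incumbent, update $U$, and add $\hat h_0\le U$.
> 4. Call `Refine`$(\xi_j/R)$ and `Refine`$(-\xi_j/R)$ for each $j\in[N]$.
> 5. If $U-\min_S\hat h_0\le\epsilon$, stop and return the incumbent.
> 6. *(Optional.)* Call the local solver at $\tilde\xi$. If it succeeds, put $\delta=R+\max_{i\in J}\max_S|s_i|$, with $\delta=R$ if $J=\emptyset$. If $\delta\le1$ and $G\succeq0$, minimize $\hat h_0$ subject to $z\in S$, (5) and (6). If the value is at least $h_0(\bar\xi)-\epsilon$, stop and return $\bar\xi$. Otherwise discard the extra variables and their cuts.
> 7. If the projection of $S$ onto $\xi$ fits in a cube of radius $R/2$, replace the cube by that one. Otherwise halve $\eta$.

No cut removes an optimal solution. Hence any point returned is feasible and has objective value at most $\nu^*+\epsilon$.

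### 4.2 Linear Convergence in the Bilinear Lifting

**Theorem 1.** *Consider Algorithm 2 without line 6. If (1) is infeasible, the algorithm detects this after finitely many cuts. If (1) is nondegenerate, then for every $\epsilon\in(0,\frac12]$ it returns a feasible solution of value at most $\nu^*+\epsilon$ after at most $C\log(1/\epsilon)$ disjunctive cuts and cutoffs.*

*Proof.* Line 7 halves $\eta R$. In iteration $t$, therefore,
$$\chi:=\eta R^2\le2^{-t}R_0^2.$$
If (1) is infeasible, $\|M\|_\infty$ has a positive lower bound on $\mathcal K$. Once $\chi$ is below this bound, line 2 cannot return a point. By Lemma 2(iii), it then empties $S$.

Now suppose that (1) is nondegenerate, so that $z^*\in S$ throughout.

*The gap.* The point returned in line 2 has $\|M\|_\infty\le\chi$ and $\hat h_0(\tilde z)\le\min_S\hat h_0+\chi\le\nu^*+\chi$. Lemma 4 gives
$$
\|\tilde\xi-\xi^*\|^2\le C\chi,\qquad \min_S\hat h_0\ge\nu^*-C\chi.\tag{8}
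$$
By Lemma 5, there is a $t_1$, depending only on the instance, such that $U\le\nu^*+C\chi$ after line 3 whenever $t\ge t_1$. The gap in line 5 is then at most $C2^{-t}$.

*The tolerance $\eta$.* Let $t\ge t_1$. Each point returned in line 4 satisfies $\hat h_0\le U$ and $\|M\|_\infty\le\chi$. By Lemma 4, its $\xi$-part is within $C\sqrt\chi$ of $\xi^*$. Lemma 2(ii) shows that, after line 4, every point of $S$ satisfies
$$
\|\xi-\xi^*\|_\infty\le C\sqrt\chi+\eta R\le C_1\sqrt\eta\,R
$$
for a constant $C_1$. If $\eta\le1/(4C_1^2)$, line 7 therefore halves $R$ and leaves $\eta$ unchanged. So $\eta$ stays above a positive constant, and
$$
R\le C2^{-t}.\tag{9}
$$

*The number of cuts.* After line 1, $\|M\|_\infty\le2R^2$ on $S$, so Lemma 4 gives $\min_S\hat h_0\ge\nu^*-CR^2$. Lemma 2(iii) thus applies with $z^\circ=z^*$, taking $\Delta=C$ in line 2 and $\Delta=2$ in line 4. Since $\eta$ takes its values in a fixed finite set, each iteration adds a bounded number of cuts. □

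### 4.3 Exact Convergence with Extra Variables

**Assumption 1.** *From every starting point in a neighborhood $\mathcal U$ of $\xi^*$, the local solver returns a pair within distance $\theta\ge0$ of $(\xi^*,\mu^*)$.*

This models Newton-type methods, which converge quadratically near a nondegenerate KKT pair (Robinson, 1974). The case $\theta=0$ is an exact local solver. The algorithm does not need to know $\mathcal U$.

**Theorem 2.** *Let (1) be nondegenerate.*

*(i) For each neighborhood $\mathcal U$ there are constants $\theta_0>0$, $C$ and $k_0$ with the following property. If Assumption 1 holds with $\theta\le\theta_0$ and $\epsilon\ge C\theta$, then Algorithm 2 with line 6 stops after at most $k_0$ cuts. In particular, for $\epsilon=\theta=0$ it stops with $\xi^*$ and a linear program whose value is exactly $\nu^*$.*

*(ii) Problem (1) has an exact derivation with at most $n+m+1$ extra variables. The derivation consists of finitely many linear inequalities and uses disjunctions with at most four terms.*

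*Proof.* (i) An unsuccessful execution of line 6 changes nothing, so (8) and (9) remain valid. By (8), $\tilde\xi\in\mathcal U$ for all large $t$. By (3) and continuity, for small $\theta$ the returned pair satisfies
$$
Q_0+\sum_{i\in J}\bar\mu_i\big(Q_i+\rho\,\bar a_i\bar a_i^\top\big)\succeq\kappa\,\mathrm{Id}.
$$
Hence $G\succeq0$ whenever $\delta^{-1/2}\ge\rho$ and $\delta^{1/2}\sum_i\bar\mu_i\|Q_i\|\le\kappa$. Both conditions hold for all $\delta\le\delta_0$, where $\delta_0\in(0,1]$ is a constant.

Since $z^*\in S$, we have $\delta\le C(R+\theta)$. By (9), there are $\theta_0>0$ and $t_2$, independent of $\theta$ and $\epsilon$, such that $\tilde\xi\in\mathcal U$ and $\delta\le\delta_0$ in iteration $t_2$ whenever $\theta\le\theta_0$. The error terms in Lemma 3 are locally Lipschitz in $(\bar\xi,\bar\mu)$ and vanish at $(\xi^*,\mu^*)$. The linear program in line 6 therefore has value at least $h_0(\bar\xi)-C\theta$.

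So the algorithm stops no later than iteration $t_2$. Each iteration adds a bounded number of cuts, including at most $N+1$ in line 6.

(ii) Apply (i) with $\epsilon=0$ and the solver that always returns $(\xi^*,\mu^*)$. Omit the unsuccessful executions of line 6. What remains is an exact derivation with at most $|I|+1\le N+1$ extra variables. □

### 4.4 Discussion

Part (ii) makes no assumption about solvers. In part (i), some operation beyond rational linear programming is unavoidable when $\epsilon=0$, because $\nu^*$ can be irrational for rational data. For $\epsilon>0$, higher accuracy requires more local solver iterations, while the bound on the number of cuts stays the same.

The constants in our bounds are at least exponential in the dimension. Algorithm 1 also searches the near-optimal vertices, as the algorithm of Rahimian and Mehrotra (2024) does. We make no claim of polynomial running time.

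## 5 Lower Bounds

### 5.1 The Number of Extra Variables

Fix an optimal solution $\xi^*$, not necessarily nondegenerate. Call a coordinate *free* if it lies strictly between its bounds at $\xi^*$. Let $n'$ and $m'$ be the numbers of free coordinates in $x$ and $y$, and let $A_i'$ be the corresponding $n'\times m'$ submatrix of $A_i$. Let $I_0$ consist of $0$ and the active indices in $[p]$.

**Theorem 3.** *Suppose that every nontrivial linear combination of the matrices $A_i'$, $i\in I_0$, has rank greater than $8r+4$. Then (1) has no exact derivation with at most $r$ extra variables.*

The extra variables may be chosen with full knowledge of the instance and of $\xi^*$. As in the infinite-rank argument of Cook et al. (1990), we exhibit points that survive each step. The main tool is the following lemma. It gives one covariance matrix that the extra variables cannot distinguish from covariance matrices vanishing in any two prescribed directions.

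**Lemma 6.** *Let $\mathcal R$ be a linear space of dimension at most $r$ of block-diagonal symmetric matrices on $\mathbb R^{n'}\times\mathbb R^{m'}$. There are subspaces $Y_x\subseteq\mathbb R^{n'}$ and $Y_y\subseteq\mathbb R^{m'}$, each of codimension at most $4r$, and a block-diagonal matrix $E\succeq0$ with the following property. If $Z_x\subseteq Y_x$ and $Z_y\subseteq Y_y$ have codimension at most two in $Y_x$ and $Y_y$, then some block-diagonal $E'\succeq0$ with range $Z_x\times Z_y$ satisfies*
$$\Phi\bullet E'=\Phi\bullet E\qquad\text{for all }\Phi\in\mathcal R.$$

*Proof.* Start with $Y_x=\mathbb R^{n'}$ and $Y_y=\mathbb R^{m'}$. Let $\mathcal R_Y$ be the space of restrictions of the quadratic forms in $\mathcal R$ to $Y_x\times Y_y$. Let $\mathcal N$ be the compact set of unit-norm elements of $\mathcal R_Y$ that have at most two negative eigenvalues in each block.

Suppose that $0\in\operatorname{conv}\mathcal N$. Choose a relation $\sum_{j=0}^s\lambda_j\Phi_j=0$, with $\Phi_j\in\mathcal N$ and $\lambda_j>0$, in which $s$ is minimal. Then $s\ge1$. The $\Phi_j$ span a space of dimension $s$, since a second independent relation would allow one term to be eliminated. Splitting each $\Phi_j$ into its positive and negative parts gives
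$$
\sum_j\lambda_j\Phi_j^+=\sum_j\lambda_j\Phi_j^-.
$$
Each block of this matrix has rank at most $2(s+1)\le4s$, and all the $\Phi_j^\pm$ vanish on its kernel. Replace $Y_x$ and $Y_y$ by the kernels of the two blocks. Each codimension rises by at most $4s$, and $\dim\mathcal R_Y$ falls by at least $s$. Repeating this step, we reach subspaces of codimension at most $4r$ for which $0\notin\operatorname{conv}\mathcal N$.

Choose a linear functional $\varphi$ on $\mathcal R_Y$ that is positive on $\mathcal N$. If $\mathcal N$ is empty, take $\varphi=0$. Given $Z_x$ and $Z_y$, consider the functionals $\Phi\mapsto\Phi\bullet E'$, where $E'\succeq0$ is block-diagonal with range $Z_x\times Z_y$. They form a nonempty convex set that is closed under positive scaling.

If $\varphi$ were outside this set, separation would give a unit-norm $\Phi\in\mathcal R_Y$ with $\varphi(\Phi)\le0\le\Phi\bullet E'$ for all such $E'$. Then $\Phi$ is positive semidefinite on $Z_x\times Z_y$. Each of its blocks therefore has at most two negative eigenvalues, so $\Phi\in\mathcal N$. This contradicts $\varphi(\Phi)\le0$.

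Hence $\varphi$ is represented by a suitable $E'$ for every choice of $Z_x,Z_y$. Let $E$ be a representative for $Z_x=Y_x$, $Z_y=Y_y$. □

*Proof of Theorem 3.* Fix a lifting $\mathcal L$ with at most $r$ extra variables. All displacements from $\xi^*$ and all matrices constructed below are supported on the free coordinates, and $\mathrm{Id}$ is the identity on those coordinates. For an $n'\times m'$ matrix $V$, let
$$V^\sharp=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},\qquad\text{so that}\quad Q_i\bullet V^\sharp=A_i'\bullet V.$$

Let $\mathcal R$ be the space of block-diagonal parts of the matrices $Q_h$, $h\in\mathcal L$, restricted to the free coordinates. Bi-affine polynomials contribute zero, so $\dim\mathcal R\le r$. Take $Y_x,Y_y,E$ from Lemma 6. Replacing $E$ by any of the matrices $E'$ in that lemma does not change a lifted point. Also, $Q_i\bullet E=Q_i\bullet E'=0$ for every $i$.

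For $R>0$ and $t\ge0$, define
$$
\mathcal B(R,t)=\left\{z=\langle\xi,\Sigma+tE\rangle\ \middle|\ \begin{array}{l}\|\xi-\xi^*\|\le R,\quad0\preceq\Sigma\preceq R\,\mathrm{Id},\\ \hat h_0(z)\le\nu^*,\quad\hat h_i(z)=0,\ i\in I_0\setminus\{0\}\end{array}\right\}.
$$

**Claim 1.** *Every set $\mathcal B(R,t)$ contains a point with $\hat h_0<\nu^*$.*

The matrices $A_i'$, $i\in I_0$, are linearly independent. Choose $V$ with $A_0'\bullet V=-1$ and $A_i'\bullet V=0$ for the other $i\in I_0$. Take $\xi=\xi^*$ and $\Sigma=\alpha(V^\sharp+\|V\|\,\mathrm{Id})$ with a small $\alpha>0$.

**Claim 2.** *For all $R>0$, $t\ge0$ and $\ell_1,\ell_2$, there are $R'>0$ and $t'\ge0$ such that*
$$\mathcal B(R',t')\subseteq\operatorname{conv}\big(\mathcal B(R,t)\cap\mathcal G(\ell_1,\ell_2)\big).$$

Let $Z_x$ consist of the vectors in $Y_x$ that are orthogonal to the $x$-parts of $\ell_1$ and $\ell_2$. Define $Z_y$ in the same way, and take the corresponding $E'$. Both subspaces have codimension at most $4r+2$ in $\mathbb R^{n'}$ and $\mathbb R^{m'}$. A bilinear form that vanishes on $Z_x\times Z_y$ therefore has rank at most $8r+4$. By hypothesis, the map
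$$V\mapsto(A_i'\bullet V)_{i\in I_0}$$
sends $Z_x\otimes Z_y$ onto $\mathbb R^{I_0}$. Fix a linear right inverse $P$. Choose $s>0$ with $sE'\preceq\frac R2\mathrm{Id}$, and put $t'=t+s$.

Let $z=\langle\xi,\Sigma+t'E\rangle\in\mathcal B(R',t')$. Write $\Sigma=\frac1N\sum_{k=1}^Nw_kw_k^\top$ with $\|w_k\|\le\sqrt{NR'}$, and list the points $\xi\pm w_k$ as $\xi^1,\dots,\xi^{2N}$. Define
$$
V^j=P\Big(\big(\hat h_i(z)-h_i(\xi^j)\big)_{i\in I_0}\Big),\qquad z^j=\big\langle\xi^j,\ (V^j)^\sharp+t'E'\big\rangle .
$$
By construction, $\hat h_i(z^j)=\hat h_i(z)$ for $i\in I_0$. For every $h\in\mathcal L$, the average of $h(\xi^j)$ over $j$ is $h(\xi)+Q_h\bullet\Sigma$. For $h=h_i$ this equals $\hat h_i(z)$, so the $V^j$ average to zero. It follows that the $z^j$ average to $z$.

Both $\xi^j-\xi^*$ and $V^j$ are $O(\sqrt{R'})$, uniformly in $z$, and $(V^j)^\sharp$ is supported on the range of $E'$. For small $R'$, therefore,
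$$\|\xi^j-\xi^*\|\le R,\qquad -sE'\preceq(V^j)^\sharp\preceq sE'.$$
Then $\Sigma^j=(V^j)^\sharp+sE'$ satisfies $0\preceq\Sigma^j\preceq R\,\mathrm{Id}$, and
$$z^j=\langle\xi^j,\Sigma^j+tE\rangle=\langle\xi^j,\Sigma^j+tE'\rangle.$$
The first expression shows that $z^j\in\mathcal B(R,t)$. In the second, the matrix is positive semidefinite with range in $Z_x\times Z_y$, so $z^j\in\mathcal G(\ell_1,\ell_2)$. This proves Claim 2.

To finish, take $R$ small. Every point of $\mathcal B(R,0)$ is then an average of lifted points $\langle\xi\pm w_k,0\rangle$ with $\xi\pm w_k$ in the box. It therefore satisfies every inequality of type (b). It also satisfies every cutoff, the active constraints and, by continuity, the inactive constraints. The same is true of $\operatorname{conv}\mathcal B(R,0)$.

By Claim 2 and induction, the relaxation after each step contains some set $\mathcal B(R',t')\subseteq\operatorname{conv}\mathcal B(R,0)$. By Claim 1, the derivation is not exact. □

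**Corollary 1.** *The following hold for almost every feasible program (1).*

*(i) If $n',m'\ge9$, there is no exact derivation in the $(x,y,W)$-space.*

*(ii) If $n=m$ and no variable is at a bound at $\xi^*$, the least number $r$ of extra variables in an exact derivation satisfies*
$$\frac{n-\sqrt{2n}-4}8\le r\le2n+1.$$

*Proof.* By Lemma 1, we may assume that the program is nondegenerate. Then $k=|I_0|-1\le n'+m'$, and Theorem 2 gives the upper bound.

Let $q<\min\{n',m'\}$. The $n'\times m'$ matrices of rank at most $q$ form a variety of dimension $n'm'-(n'-q)(m'-q)$. If a nontrivial combination of $k+1$ matrices lies in this variety, then one of the matrices is a combination of the others plus an element of the variety. Such tuples form a set of dimension at most
$$(k+1)n'm'+k-(n'-q)(m'-q).$$
This is a null set when $k<(n'-q)(m'-q)$. There are finitely many choices of free coordinates and active sets.

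So, almost everywhere, Theorem 3 applies whenever $q=8r+4$ satisfies $q<\min\{n',m'\}$ and $(n'-q)(m'-q)>n'+m'$. This holds for $r=0$ and $n',m'\ge9$. It also holds for $n'=m'=n$ and $8r+4<n-\sqrt{2n}$. □

By Example 1, the programs covered by part (ii) have positive measure for every $n=m=p\ge2$.

### 5.2 The Number of Cuts in the Bilinear Lifting

**Theorem 4.** *Let (1) be nondegenerate and satisfy (P1). Let $S$ be obtained from $\mathcal K$ by cutoffs and by any number of cuts from $k$ disjunctions of the form (2), with arbitrary vectors and breakpoints.*

*(i) We have $\nu^*-\min_S\hat h_0\ge C^{-(k+1)}$.*

*(ii) If (P2) holds and no cutoff is used, then $\nu^*-\min_S\hat h_0\ge1/(C(k+1)^2)$.*

*Proof.* We construct a family of points with $\hat h_0<\nu^*$ and show that one of them satisfies all $k$ disjunctions.

*The family.* Take $d,d'$ from (P1), and choose $\lambda$ so that
$$
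M_0=d_xd_y^\top+d_x'd_y'^\top+\lambda\big(d_xd_y'^\top-d_x'd_y^\top\big)
$$
has $\bar A\bullet M_0=-3$. Choose $\iota>0$ with $\iota\sum_i\mu_i^*\le1$. By linear independence, there is a vector $w$ with $a_i^\top w+A_i\bullet M_0=-\iota$ for the active $i\in[p]$ and $a_i^\top w=0$ for the active bounds. Define $z(\tau,\alpha)$ by
$$
\xi=\xi^*+\tau(\alpha_1d+\alpha_2d')+\tau^2w,\qquad M=\tau^2M_0,\qquad \alpha\in[-\alpha_0,\alpha_0]^2.
$$
For the active $i\in[p]$, we have $\hat h_i=\tau^2(-\iota+O(\alpha_0^2+\tau))$. Stationarity gives $\hat h_0-\nu^*\le\tau^2(-2+O(\alpha_0^2+\tau))$.

Coordinates at their bounds do not move, and the corresponding rows and columns of $M_0$ vanish. So the McCormick inequalities that involve them hold for small $\tau$. All remaining inequalities of $\mathcal K$ are strict at $z^*$. We may therefore fix $\alpha_0,\tau_0>0$ such that
$$
z(\tau,\alpha)\in\mathcal K,\qquad\hat h_0(z(\tau,\alpha))\le\nu^*-\tau^2\qquad(0<\tau\le\tau_0).\tag{10}
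$$

*One disjunction.* For a linear form $\ell$, let $\pi(\ell)=\|(\ell(d),\ell(d'))\|$. Since $u^\top x=\ell_1+\ell_2$ and $v^\top y=\ell_1-\ell_2$,
$$
u^\top M_0v=\pi(\ell_1)^2-\pi(\ell_2)^2+2\lambda\big(\ell_2(d)\ell_1(d')-\ell_1(d)\ell_2(d')\big).
$$
The last term is at most $2|\lambda|\pi(\ell_1)\pi(\ell_2)$ in absolute value. Hence
$$
-(1+\lambda^2)\pi(\ell_2)^2\le u^\top M_0v\le(1+\lambda^2)\pi(\ell_1)^2.\tag{11}
$$

Each disjunction has four intervals, two for each form. Say that an interval $[\beta,\beta']$ of the form $\ell$ *rejects* $z(\tau,\alpha)$ if
$$
\ell(\xi)\in[\beta,\beta']\quad\text{and}\quad(\ell(\xi)-\beta)(\beta'-\ell(\xi))<(1+\lambda^2)\tau^2\pi(\ell)^2 .
$$
A point that no interval rejects belongs to $S$. Indeed, if it lies in the current relaxation, then each form of the next disjunction places it in an interval, and (11) shows that it satisfies (2). By (10), no cutoff removes it.

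(i) Fix the $k$ disjunctions and draw $\alpha$ uniformly. Consider an interval of length $L$, and write $\pi=\pi(\ell)$. If $\pi=0$ or $L=0$, it rejects with probability zero. Otherwise, the rejected values of $\ell$ have total length at most $\min\{L,\ 4(1+\lambda^2)\tau^2\pi^2/L\}$, and $\ell(\xi)$ has density at most $1/(\alpha_0\tau\pi)$. The rejection probability is thus at most
$$
C\min\Big\{\frac L{\tau\pi},\ \frac{\tau\pi}L\Big\}.
$$
Summed over the scales $\tau_j=2^{-j}\tau_0$, $j\ge0$, this is at most $4C$, whatever $L$ and $\pi$ are. The total over all intervals and scales is at most $16Ck$. Hence, at some scale $j\le16Ck$, the probability of being rejected is less than one. Some point $z(\tau_j,\alpha)$ lies in $S$, and (10) proves (i).

(ii) Without cutoffs, the outer breakpoints enclose the range of $\ell$ over the whole feasible set. By (P2), after decreasing $\tau_0$, both are at distance at least $\pi/C$ from $\ell(\xi)$. Rejection then requires $\ell(\xi)$ to be within $C\tau^2\pi$ of the middle breakpoint. This has probability at most $C\tau$. Taking $\tau$ to be a small constant times $1/(k+1)$ leaves a point that no interval rejects, and (10) proves (ii). □

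Part (i) shows that the order in Theorem 1 is optimal on the open set of Example 1.

Part (ii) applies to Algorithm 2 of Rahimian and Mehrotra (2024), started from $\mathcal K$. That algorithm stops only at a point with $\|M\|_\infty\le nm\epsilon$ whose value is within $\epsilon$ of the current bound. By Lemma 4, the bound is then at least $\nu^*-C\epsilon$. On the same open set it therefore needs $\Omega(\epsilon^{-1/2})$ cuts, for every choice of bases and of the exploration parameter.

## 6 Conclusion

For generic bilinear programs, the lifting determines whether disjunctive cuts can close the gap. When the optimum has at least nine free coordinates in each block, the $(x,y,W)$-space almost never suffices, whichever vertices, directions and breakpoints are used. At most $n+m+1$ extra variables almost always suffice. For $n=m$ and an optimum strictly inside the box, this number is optimal up to a constant factor.

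Several cases remain open. The upper bounds assume a unique nondegenerate optimum, which structured or symmetric models may lack. The rank hypothesis of Theorem 3 typically fails for sparse models, and that theorem counts all extra variables in a derivation, including those that are later projected out. Finally, the two bounds on the number of extra variables do not match when $n$ and $m$ are of different orders.

## References

Ahmadi, A. A., S. Dash, Y. Hua, and B. Stellato (2026). Disjunctive sum of squares. arXiv:2605.28674.

Auslender, A., R. Shefi, and M. Teboulle (2010). A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim. 20*(6), 3232–3259.

Burer, S. and D. Vandenbussche (2008). A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. *Math. Program. 113*(2), 259–282.

Cook, W., R. Kannan, and A. Schrijver (1990). Chvátal closures for mixed integer programming problems. *Math. Program. 47*, 155–174.

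Debreu, G. (1952). Definite and semidefinite quadratic forms. *Econometrica 20*(2), 295–300.

Fampa, M. and J. Lee (2018). Efficient treatment of bilinear forms in global optimization. arXiv:1803.07625.

Kannan, R. and P. I. Barton (2017). The cluster problem in constrained global optimization. *J. Global Optim. 69*(3), 629–676.

Kojima, M. and A. Takeda (2001). Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res. 26*(3), 519–542.

Kojima, M. and L. Tunçel (2000). Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim. 10*(3), 750–778.

McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I – convex underestimating problems. *Math. Program. 10*(1), 147–175.

Nie, J. (2014). Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program. 146*, 97–121.

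Owen, J. H. and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program. 89*(3), 437–448.

Rahimian, H. and S. Mehrotra (2024). A finitely convergent disjunctive cutting plane algorithm for bilinear programming. *SIAM J. Optim. 34*. Algorithm numbers refer to the preprint.

Robinson, S. M. (1974). Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms. *Math. Program. 7*, 1–16.

Ryoo, H. S. and N. V. Sahinidis (1996). A branch-and-reduce approach to global optimization. *J. Global Optim. 8*(2), 107–138.

Saxena, A., P. Bonami, and J. Lee (2010). Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Program. 124*(1-2), 383–411.

Schichl, H., M. C. Markót, and A. Neumaier (2014). Exclusion regions for optimization problems. *J. Global Optim. 59*, 569–595.

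Shectman, J. P. and N. V. Sahinidis (1998). A finite algorithm for global minimization of separable concave programs. *J. Global Optim. 12*(1), 1–36.

Sherali, H. D. and C. M. Shetty (1980). A finitely convergent algorithm for bilinear programming problems using polar cuts and disjunctive face cuts. *Math. Program. 19*(1), 14–31.

Spingarn, J. E. and R. T. Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res. 4*(4), 425–430.
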